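# The Regret Exponent of Factored MDPs Observed through Noisy Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in episodic factored MDPs whose state variables are seen only through a noisy sensor. For every known, nonconstant sensor, we determine the best exponent $\lambda$ for which regret $\mathrm{poly}(d)\,K^{\lambda}$ is achievable. Here $K$ is the number of episodes and $d$ is the size of the factored model.

The exponent is $1/2$ if every state value has a reading that no other value can produce. It is $2/3$ for every other sensor of full column rank, and $1$ for all remaining sensors. Thus erasing almost all readings preserves the $\sqrt K$ rate of fully observed factored MDPs, while flipping bits with any fixed small probability destroys it. This distinction does not arise for tabular POMDPs.

We also show that the sensors need not be known. Two independent readings of each variable, through unknown invertible channels, give regret $\tilde O(\mathrm{poly}(d)K^{2/3})$, and this exponent is optimal. No result assumes reachability, mixing or identifiability of the dynamics.

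## 1 Introduction

In reinforcement learning (RL), an agent must control a system while discovering its dynamics. Without structure, the cost of discovery grows with the number of states. A factored MDP (FMDP) describes the state by $n$ variables, each driven by a few others. Its regret over $K$ episodes is $\sqrt K$ times a polynomial in the size of this description (Osband & Van Roy, 2014). X. Chen et al. (2021) and Tian et al. (2020) sharpened the polynomial.

These guarantees require the agent to see every variable exactly. Yet the motivating systems, such as production lines and robots, are seen through sensors. The theory of partially observable MDPs (POMDPs) gives $\sqrt K$ regret for invertible sensors, but its prefactor is polynomial in the number of states and hence exponential in $n$. We ask which rate is possible if the exponential saving of factorization is to be kept.

The answer depends on the sensor as follows.

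| Sensor applied to each variable | Example | Optimal exponent of $K$ |
|---|---|---|
| Every value has a reading unique to it | erasures | $1/2$ |
| Full column rank, but some value has no such reading | bit flips | $2/3$ |
| Rank deficient and nonconstant | two of three values look alike | $1$ |

The last row is a standard combination lock, and the upper bound in the middle row comes from exploring and then committing. The main contributions are:

1. We prove $\tilde O(\mathrm{poly}(d)\sqrt K)$ regret for all sensors in the first row. The proof linearizes the values of all history-dependent policies at once, with a second-order remainder.
2. We prove that no other sensor permits an exponent below $2/3$, even with two actions and bounded scopes.
3. We show that two readings per variable give the optimal exponent $2/3$ when the sensors are also unknown.

## 2 Preliminaries

An episode has $H\ge2$ steps and starts in a known state $s_1$. At step $h$ the agent observes $o_h\sim\mathbb O(\cdot\mid s_h)$, chooses $a_h$, and earns a known reward $r_h(o_h,a_h)\in[0,1]$. All sets are finite.

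A policy maps the history of observations and actions to an action. Let $V^\pi$ be its expected total reward and let $V^*=\max_\pi V^\pi$. A learner that knows $K$ and plays $\pi_k$ in episode $k$ has regret
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V^*-V^{\pi_k}\big).$$

### 2.1 Factored MDPs

We use the scope notation of X. Chen et al. (2021) and let transitions depend on the step. The state space is $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$ with $|\mathcal S_i|\ge2$. The action space $\mathcal A$ may also be a product, and $\mathcal X=\mathcal S\times\mathcal A$. For known scopes $Z_i$ and unknown tables $P_{h,i}$,
$$\Pr(s_{h+1}=s'\mid s_h,a_h)=\prod_{i=1}^nP_{h,i}\big(s'[i]\mid (s_h,a_h)[Z_i]\big),\qquad h<H.$$

Let $Y_i$ be the set of state variables in $Z_i$. A *row* is a tuple $x=(h,i,u,b)$, where $u\in\mathcal S[Y_i]$ and $b$ assigns the action variables in $Z_i$. We write $P(y\mid x)=P_{h,i}(y\mid u,b)$. The *size* of the model is
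$$d=H\sum_{i=1}^n|\mathcal X[Z_i]|\,|\mathcal S_i|,$$
which bounds the number of table entries.

### 2.2 Sensors

**Definition 1 (Decoders).** The kernel $\mathbb O$ has *$\kappa$-decoders* if, for each $Y\in\{Y_1,\dots,Y_n,\{1\},\dots,\{n\}\}$ and each $u\in\mathcal S[Y]$, there is a function $g_{Y,u}$ with $|g_{Y,u}|\le\kappa$ and
$$\mathbb E[g_{Y,u}(o)\mid s]=\mathbf 1\{s[Y]=u\}\quad\text{for all }s.$$
Necessarily $\kappa\ge1$.

**Definition 2 (Sensors).** A *sensor* is a channel $O(o\mid\sigma)$ on a finite input alphabet $\Sigma$, whose columns $O(\cdot\mid\sigma)$ are not all equal. It is *injective* if its columns are linearly independent. It is *anchored* if each $\sigma$ has a reading $o_\sigma$ with positive probability under $\sigma$ and zero probability under every other input.

Let $\mathcal F(O)$ be the class of FMDPs in which every $\mathcal S_i=\Sigma$ and each variable is read independently through $O$.

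If $O$ is injective, the rows of a left inverse decode a single variable, and their products decode a scope. If $O$ is anchored, we can use the nonnegative decoders $\mathbf 1\{o=o_\sigma\}/O(o_\sigma\mid\sigma)$. Since $|Y_i|\le\log_2d$, in both cases
$$\kappa\le d^{\,C}\quad\text{with } C \text{ depending only on } O.\tag{1}$$

**Definition 3 (Regret exponent).** The exponent $\lambda(O)$ is the infimum of all $\lambda$ with the following property. For some constant $C$, a learner that knows $O$ has $\mathrm{Reg}(K)\le Cd^CK^\lambda$ on every instance of $\mathcal F(O)$ and for every $K$.

## 3 Related Work

**Factored MDPs.** Kearns & Koller (1999) gave polynomial sample complexity. Regret bounds are due to Osband & Van Roy (2014), X. Chen et al. (2021), Tian et al. (2020), and Rosenberg & Mansour (2021). All assume full observation. Misra et al. (2021) allow rich observations, but these must determine the state. Katt et al. (2019) give a Bayesian method for factored POMDPs without a regret bound.

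**POMDPs.** General POMDPs need exponentially many episodes (Krishnamurthy et al., 2016). Invertible emissions allow sample complexity polynomial in the number of states (Jin et al., 2020a; Liu et al., 2022). The framework of Liu et al. (2023) covers FMDPs and such POMDPs as separate cases. Russo et al. (2025) treat tabular POMDPs with a known sensor.

Closest to our results, F. Chen et al. (2023) show that tabular POMDPs admit $\sqrt K$ regret when one observation is revealing, and can require $K^{2/3}$ when several steps are needed. Our hard instances are revealing in one step, and their difficulty comes from requiring a polynomial prefactor. The exponents $1/2$, $2/3$ and $1$ also appear in the classification of partial monitoring games (Bartók et al., 2014).

**Borrowed tools.** Unbiased decoders are standard for noisy labels (Natarajan et al., 2013), and anchors come from topic modeling (Arora et al., 2012). Exploring with one policy per target follows Du et al. (2019) and Jin et al. (2020b). Our elimination phase combines barycentric spanners (Awerbuch & Kleinberg, 2008) with the approach of Lattimore et al. (2020) to misspecified linear bandits. The ring of masks in our lower bound is that of Chaum (1988).

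## 4 Main Results

**Theorem 1.** For every sensor $O$,
$$\lambda(O)=\begin{cases}1/2&\text{if $O$ is anchored,}\\ 2/3&\text{if $O$ is injective and not anchored,}\\ 1&\text{if $O$ is not injective.}\end{cases}$$

This section states the upper and lower bounds behind Theorem 1. All proofs are in the appendices.

### 4.1 Estimation Error Decomposition

The probability of a trajectory is a product of sensor probabilities, action probabilities, and one entry from each table. Hence $V^\pi$ is a polynomial in the table entries. Write $V^\pi(Q)$ for its value at any nonnegative array $Q$.

For a row $x=(h,i,u,b)$, let $q^\pi(x)=\Pr^\pi(s_h[Y_i]=u)$. Summing over trajectories up to step $h$ extends this to a polynomial $q^\pi(x;Q)$, which involves only the tables of steps before $h$.

We expand around a model that lies below the truth in every entry.

**Theorem 2.** Suppose $0\le\underline P\le P$ entrywise. Let $\Delta=P-\underline P$ and $\nu(x)=\max_\pi q^\pi(x;\underline P)$. For every policy $\pi$,
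$$0\le V^\pi-V^\pi(\underline P)\le H\sum_{x,y}\nu(x)\Delta(y\mid x),\tag{2}$$
$$0\le V^\pi-V^\pi(\underline P)-\langle\nabla V^\pi(\underline P),\Delta\rangle\le nH^2\sum_{x,y}\nu(x)\frac{\Delta(y\mid x)^2}{P(y\mid x)},\tag{3}$$
where $0/0=0$.

The weights $\nu$ are computed in the lower model, which the learner knows, so it can explore in proportion to them. When the right side of (3) is small, the choice among all history-dependent policies is nearly a linear bandit of dimension $O(d)$.

### 4.2 Algorithm

Let $L=\log(4dK)$. For a sample size $N$, put $\eta_1=\kappa^2\sqrt{2L/N}$ and $\eta_2=\kappa\sqrt{L/N}$. An empirical mean $\hat z$ receives the confidence interval
$$[\underline z,\overline z]=\begin{cases}\big[(\hat z-\eta_1)_+,\ \hat z+\eta_1\big]&\text{for general decoders,}\\[2pt] \big[(\sqrt{\hat z}-\eta_2)_+^2,\ (\sqrt{\hat z}+\eta_2)^2\big]&\text{for nonnegative decoders.}\end{cases}$$

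**Algorithm 1 (Lower model).** For $h=1,\dots,H-1$ and each row $x=(h,i,u,b)$:

1. Choose $\pi_x$ maximizing $q^\pi(x;\underline P)$.
2. Run $N$ episodes that follow $\pi_x$ before step $h$. From step $h$ on, play a fixed action that agrees with $b$.
3. Let $\hat q(x)$ be the average of $g_{Y_i,u}(o_h)$. For each $y$, let $\hat\mu(x,y)$ be the average of $g_{Y_i,u}(o_h)\,g_{\{i\},y}(o_{h+1})$.
4. Set $\underline P(y\mid x)=\underline\mu(x,y)/\overline q(x)$. Set the row to zero if $\overline q(x)\le0$ or if its sum exceeds one.

With general decoders, the learner then commits to a maximizer of $V^\pi(\underline P)$. With nonnegative decoders, it runs Algorithm 2 on the features
$$\phi(\pi)=\big(1,\ V^\pi(\underline P),\ \nabla V^\pi(\underline P)\big).$$

**Algorithm 2 (Elimination).** Initially all deterministic policies are active. For $j=0,1,2,\dots$:

1. Choose at most $2d$ active policies $\pi_l$ such that every active $\pi$ satisfies $\phi(\pi)=\sum_lc_l(\pi)\phi(\pi_l)$ with $|c_l(\pi)|\le1$.
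2. Play each $\pi_l$ for $4^j$ episodes, and let $\hat v_l$ be its average return.
3. Put $\hat V(\pi)=\sum_lc_l(\pi)\hat v_l$. Keep the policies whose estimate is within $2e_j$ of the largest, where
$$e_j=3d\big(H\sqrt L\,2^{-j}+\zeta\big),\qquad\zeta=64\,nH^2d\,\eta_2^2.$$

Step 1 is always possible. Take a basis of maximal volume among the active features and apply Cramer's rule. Both algorithms stop when the $K$ episodes run out.

### 4.3 Regret

**Theorem 3.** Suppose $\mathbb O$ is known and has $\kappa$-decoders.

(a) Algorithm 1 with $N=\lceil(\kappa^2K)^{2/3}L^{1/3}\rceil$, followed by committing, has
$$\mathrm{Reg}(K)=O\big(Hd\,\kappa^{4/3}L^{1/3}K^{2/3}\big).$$

(b) If the decoders are nonnegative, Algorithms 1 and 2 with $N=\lceil\kappa\sqrt{nHdLK}\rceil$ have
$$\mathrm{Reg}(K)=O\big(\kappa\sqrt{nH^3d^3LK}\big).$$

Theorem 3 does not require independent noise across variables or a globally invertible $\mathbb O$. For example, suppose $|Y_i|\le k$ with $k\ge1$, and each observation reveals only $k$ uniformly chosen variables. Then part (b) applies with $\kappa\le\binom nk$.

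### 4.4 Lower Bound

**Theorem 4.** Let $O$ be injective and not anchored, and let $m\ge2$. There are constants $c,C>0$, depending only on $O$ and $m$, such that the following holds for all sufficiently large $K$. Every learner has $\mathrm{Reg}(K)\ge cK^{2/3}$ on some instance of $\mathcal F(O)$ with two actions, at most six state variables in each scope, and $d\le CK^{2/m}$.

A value without an anchor plays two roles in the construction. It gives a rare event whose posterior probability stays small after every reading. It also gives random bits that remain perfectly hidden after one particular reading. The hidden bits mask a lock that operates only during the rare event. The learner can probe the lock more informatively only by paying a constant cost.

## 5 RL with Unknown Sensors

### 5.1 Preliminaries

We now suppose that variable $i$ is read twice at each step, through unknown channels $O_i^1$ and $O_i^2$ with at most $M$ outputs each. The two channels may be equal or different. Given the state, all $2n$ readings are independent.

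We assume only that each channel has a left inverse with entries at most $\kappa_0$ in absolute value. The learner knows $M$ and $\kappa_0$, but neither the channels nor their inverses. A *model* $\theta$ consists of the tables and channels. Put
$$k=\max_i|Y_i|,\qquad G=d\,(\kappa_0M)^{k+1}.$$
For fixed $M$ and $\kappa_0$, the quantity $G$ is polynomial in $d$. We write $X\lesssim X'$ if $X\le CG^CX'$ for an absolute constant $C$. Let $\mathrm{TV}_\pi(\theta,\theta')$ be the total variation distance between the observable trajectories of two models under $\pi$.

### 5.2 Comparison with Other Settings

Guo et al. (2024) use repeated observations in POMDPs, with bounds polynomial in the number of states or in the transition rank. Both quantities can be exponential in $n$.

Multi-view methods recover latent parameters from three suitably nondegenerate views (Allman et al., 2009; Anandkumar et al., 2012). Here there are two views, and the rest of the system need not supply a third. The channels and tables can therefore be unidentifiable. We instead couple the hidden variables of any two models that fit the same local statistics.

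### 5.3 Algorithm

For a triple $\tau=(h,i,b)$ with $h<H$, the *block* of $\tau$ consists of the sites $(h,j)$ for $j\in Y_i$ and the site $(h+1,i)$.

The *probe* of a list of policies $\Pi$ draws $\pi\in\Pi$ and $\tau$ independently and uniformly. It follows $\pi$ before step $h$, and then plays a fixed action that agrees with $b$. Its *local statistics* are:

- the law of the two readings at each site;
- for each $\tau$, the sub-probability law $\omega_\tau$ of the readings in its block, on the event that $\tau$ is drawn.

Two models are *$\eta$-close for $\Pi$* if each of these statistics agrees within $\eta$ in $\ell_1$.

**Lemma 5.1.** Let $\theta$ and $\theta'$ be $\eta$-close for $\Pi$, and let $q^\pi$ refer to $\theta$. There are numbers $e(x)\in[0,1]$ such that
$$\sum_{\pi\in\Pi}\sum_xq^\pi(x)e(x)\lesssim|\Pi|\,\eta,\tag{4}$$
$$\mathrm{TV}_\pi(\theta,\theta')\le n\eta+\sum_xq^\pi(x)e(x)\quad\text{for every policy }\pi.\tag{5}$$

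**Algorithm 3 (Unknown sensors).** The parameters are $\xi$ and $\eta$. Start with one arbitrary policy in $\Pi$, and repeat:

1. Run the probe and estimate each local statistic within $\eta/2$.
2. Let $\Theta$ be the set of models that match all estimates within $\eta/2$.
3. If some $\pi$ and some $\theta_1,\theta_2\in\Theta$ have $\mathrm{TV}_\pi(\theta_1,\theta_2)>2\xi$, add $\pi$ to $\Pi$. Otherwise return any member of $\Theta$.

**Theorem 5.** Let $\epsilon,\delta\in(0,1)$. With the parameters of Appendix F, Algorithm 3 uses
$$G^{O(1)}\epsilon^{-2}\,\mathrm{polylog}\big(2/(\epsilon\delta)\big)$$
episodes. With probability at least $1-\delta$, an optimal policy of the returned model is $\epsilon$-optimal, simultaneously for all reward functions.

Committing to this policy, with $\epsilon=K^{-1/3}$ and $\delta=1/K$, gives
$$\mathrm{Reg}(K)=\tilde O\big(G^{O(1)}K^{2/3}\big).$$
No learner guarantees $G^{O(1)}K^\lambda$ for any $\lambda<2/3$.

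## 6 Conclusion

With a prefactor polynomial in the model size, the $\sqrt K$ rate of factored MDPs survives sensor noise exactly when the sensor is anchored. Every other injective sensor gives the exponent $2/3$. Two readings per variable achieve $2/3$ without knowledge of the sensors.

The results are statistical, and the polynomial factors are not optimized. Algorithm 1 needs only a planner for a given factored POMDP. Algorithms 2 and 3 search over policies and models, and we do not know whether a planner suffices for them. We also do not know whether unknown anchored sensors allow the exponent $1/2$.

## Appendix A. High Probability Events

Write $q(x)=q^{\pi_x}(x)$ and $\mu(x,y)=q(x)P(y\mid x)$.

**Lemma A.1.** With probability at least $1-1/K$, the output of Algorithm 1 satisfies $\underline P\le P$ and, for all $x$ and $y$,
$$\nu(x)\Delta(y\mid x)\le4\eta_1\quad\text{(general decoders)},$$
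$$\nu(x)\Delta(y\mid x)^2/P(y\mid x)\le64\eta_2^2\quad\text{(nonnegative decoders)}.$$

*Proof.* Condition on the data collected before row $x$. Its $N$ episodes are then i.i.d. The action at step $h$ is fixed, so $o_h$ is independent of $(s_{h+1},o_{h+1})$ given $s_h$. Hence $\hat q(x)$ and $\hat\mu(x,y)$ have means $q(x)$ and $\mu(x,y)$.

Consider one average $\hat z$ with mean $z$. Its terms lie in $[-\kappa^2,\kappa^2]$, so Hoeffding's inequality gives $|\hat z-z|\le\eta_1$ except with probability $2e^{-L}$. If the terms are nonnegative, we use the Chernoff bound together with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. This gives $|\sqrt{\hat z}-\sqrt z|\le\eta_2$ except with the same probability. There are at most $2d$ averages, so all these bounds hold with probability at least $1-1/K$.

On this event $\underline\mu\le\mu$ and $\overline q\ge q$, so $\underline P\le P$. It follows that
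$$q(x)\ge q^{\pi_x}(x;\underline P)=\nu(x).$$
It therefore suffices to prove the two bounds with $q$ in place of $\nu$. Both are trivial if $\mu=0$, so assume $\mu>0$.

For general decoders,
$$q\Delta=(\mu-\underline\mu)+\underline\mu\,\frac{\overline q-q}{\overline q}\le2\eta_1+2\eta_1.$$

For nonnegative decoders, $\sqrt{\underline\mu}\ge\sqrt\mu-2\eta_2$ and $\sqrt{\overline q}\le\sqrt q+2\eta_2$. Since $\mu\le q$,
$$\frac\Delta P=1-\frac{\underline\mu}{\mu}\cdot\frac q{\overline q}\le\Big(1-\frac{\underline\mu}\mu\Big)+\Big(1-\frac q{\overline q}\Big)\le\frac{4\eta_2}{\sqrt\mu}+\frac{4\eta_2}{\sqrt q}\le\frac{8\eta_2}{\sqrt\mu}.$$
Thus $q\Delta^2/P=\mu(\Delta/P)^2\le64\eta_2^2$. ∎

## Appendix B. Proof of Theorem 2

Run $\pi$ in the true model. List the at most $nH$ tables in order of their steps. Let $\rho_c$ be the value of $\Delta/P$ at the entry of table $c$ used by the trajectory. Given the trajectory, mark each table independently with probability $\rho_c$.

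Let $R\in[0,H]$ be the return. Expanding the product of the entries $\underline P+\Delta$ gives
$$V^\pi(\underline P)=\mathbb E[R\,\mathbf 1\{\text{no mark}\}],\qquad\langle\nabla V^\pi(\underline P),\Delta\rangle=\mathbb E[R\,\mathbf 1\{\text{exactly one mark}\}].$$
The differences in (2) and (3) are therefore nonnegative. They are at most $H\Pr(\text{at least one mark})$ and $H\Pr(\text{at least two marks})$, respectively.

Given the trajectory, the first mark falls on $c$ with probability $F_c=\rho_c\prod_{c'<c}(1-\rho_{c'})$. At least one mark occurs with probability $F=\sum_cF_c$. By independence, a further mark follows the first with probability at most $F$. So at least two marks occur with probability at most $F^2\le nH\sum_cF_c^2$.

Let $U_c$ be the product of $1-\rho_{c'}$ over the tables of strictly earlier steps. Then $F_c^j\le\rho_c^jU_c$ for $j=1,2$. Multiplying by $U_c$ replaces $P$ by $\underline P$ at those steps. Dropping the requirement that the action agree with the row, we obtain
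$$\mathbb E\big[U_c\,\mathbf 1\{c\text{ uses entry }(x,y)\}\big]\le q^\pi(x;\underline P)\,P(y\mid x)\le\nu(x)P(y\mid x).$$
Hence
$$\mathbb E\sum_cF_c^j\le\sum_{x,y}\nu(x)P(y\mid x)\Big(\frac{\Delta(y\mid x)}{P(y\mid x)}\Big)^j.$$
Taking $j=1$ gives (2), and taking $j=2$ gives (3). ∎

## Appendix C. Proof of Theorem 3

Algorithm 1 contributes at most $HdN$ to the regret, including when it uses up all $K$ episodes. A failure event of probability $1/K$ contributes at most $H$. We work on the event of Lemma A.1.

**Part (a).** By (2), every policy satisfies $0\le V^\pi-V^\pi(\underline P)\le4Hd\eta_1$. A maximizer of $V^\pi(\underline P)$ is therefore $4Hd\eta_1$-optimal, and
$$\mathrm{Reg}(K)\le HdN+4HdK\eta_1+H.$$
Substituting $N$ proves the claim.

**Part (b).** By (3), $|V^\pi-\langle\phi(\pi),(0,1,\Delta)\rangle|\le\zeta$ for every $\pi$.

Algorithm 2 forms at most $K$ averages. By Hoeffding's inequality, with probability at least $1-1/K$, every average in every phase $j$ is within $H\sqrt L\,2^{-j}$ of its mean. Every active policy then satisfies
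$$|\hat V(\pi)-V^\pi|\le2d\big(H\sqrt L\,2^{-j}+\zeta\big)+\zeta\le e_j.$$

An optimal policy is thus never removed, and all survivors of phase $j$ are $4e_j$-optimal. Policies played in phase $j\ge1$ lose at most $4e_{j-1}\le8e_j$ per episode. The bound $8e_j$ also holds for $j=0$, because $e_0\ge H$.

Phase $j$ has $n_j\le\min\{2d\,4^j,K\}$ episodes. Summing two geometric series gives $\sum_jn_j2^{-j}\le4\sqrt{2dK}$. Therefore
$$\mathrm{Reg}(K)\le HdN+24\,d\zeta K+96\,dH\sqrt{2dKL}+2H.$$
Since $\zeta=64nH^2d\kappa^2L/N$, substituting $N$ proves the claim. ∎

## Appendix D. Proof of Theorem 4

### D.1 Two consequences of a missing anchor

Let $\sigma$ be a value without an anchor, and put $\varepsilon=K^{-1/3}$.

*A flag.* Let $f=\sigma$ with probability $\varepsilon$, and otherwise let $f$ be uniform on $\Sigma\setminus\{\sigma\}$. Every reading possible under $\sigma$ is possible under another value. By Bayes' rule, there is a constant $C_1$ depending only on $O$ such that, for $\varepsilon\le1/2$,
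$$\Pr(f=\sigma\mid\text{reading of }f)\le C_1\varepsilon.\tag{6}$$
We take $K\ge8$ large enough that $C_1\varepsilon\le1/m$.

*A mask.* Choose $o^*$ and $\sigma'\ne\sigma$ such that $O(o^*\mid\sigma)$ and $O(o^*\mid\sigma')$ are both positive. Encode the bit $1$ by $\sigma$ and the bit $0$ by $\sigma'$. A mask takes these two values with probabilities proportional to $1/O(o^*\mid\sigma)$ and $1/O(o^*\mid\sigma')$. It is read as $o^*$ with some probability $p>0$, and given that reading it is a uniform bit.

By injectivity, there is also a set $\mathcal B$ of readings with $\gamma=O(\mathcal B\mid\sigma')-O(\mathcal B\mid\sigma)>0$.

### D.2 The instances

Let $\ell=\lceil(\log_2K)/m\rceil$. An instance is indexed by a secret $w=(w_1,\dots,w_m)\in(\{0,1\}^\ell)^m$.

The variables are a flag $f$, masks $z_1,\dots,z_m$, selectors $e_{i,u}$ and outputs $c_{i,u}$, where $i\in[m]$ and $u\in\{0,1\}^\ell$. Put $z_{m+1}=z_1$ and $h_0=m\ell+1$. The flag and masks are drawn independently for step $h_0$ and equal $0$ at every other step. The outputs equal $0$ through step $h_0$.

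1. **Guess.** The first $m\ell$ binary actions spell a guess $v=(v_1,\dots,v_m)$. Each selector $e_{i,u}$ starts at $1$. It switches permanently to $0$ when an action spells a bit of $v_i$ that differs from the corresponding bit of $u$. At step $h_0$ we have $e_{i,u}=\mathbf 1\{u=v_i\}$.

2. **Test.** At step $h_0$ the two actions are called *go* and *idle*. The next value of $c_{i,u}$ is:
   - $0$, if $e_{i,u}=0$;
   - $z_i\oplus z_{i+1}$, if $e_{i,u}=1$, $u=w_i$, $f=\sigma$ and the action is *go*;
   - a fresh uniform bit otherwise.

3. **Sum.** Order the outputs. In each remaining transition, the next output in this order adds its predecessor modulo two, and the others keep their values. At step $H=h_0+m2^\ell$, the last output holds the parity of $c=(c_{1,v_1},\dots,c_{m,v_m})$, the vector produced by the test.

The reward at step $h_0$ is
$$1-\frac1m\sum_{i=1}^m\mathbf 1\{\text{the action is go and }z_i\text{ is not read as }o^*\}.$$
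The reward at step $H$ is $1$ if the reading of the last output lies in $\mathcal B$. All other rewards are zero.

An output depends on its selector, the flag, two masks, itself and its predecessor. All other scopes are smaller. Since $n,H=O(m2^\ell)$ and $2^\ell\le2K^{1/m}$, we have $d\le CK^{2/m}$.

### D.3 Regret in one episode

Let $E$ be the event that every mask is read as $o^*$ at step $h_0$. Call an episode *costly* if the agent plays *go* when $E$ fails.

The parity of $c$ is $0$ if $f=\sigma$, the action is *go* and $v=w$. Otherwise it includes a fresh bit and is uniform. Hence, for a constant $V_0$,
$$V^\pi=V_0-\mathbb E[\text{penalty at step }h_0]+\frac\gamma2\Pr(f=\sigma,\text{go},v=w).$$

Guessing $w$ and playing *go* exactly on $E$ earns $V_0+\gamma\varepsilon p^m/2$. For any policy, the expected penalty is at least $\Pr(\text{costly})/m$. The guess is independent of the flag and masks, so (6) gives
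$$\Pr(f=\sigma,\text{go},v=w)\le\varepsilon p^m\Pr(v=w)+C_1\varepsilon\Pr(\text{costly}).$$
Using $\gamma C_1\varepsilon\le1/m$, we obtain
$$V^*-V^\pi\ge\frac{\Pr(\text{costly})}{2m}+\frac{\gamma\varepsilon p^m}2\Pr(v\ne w).\tag{7}$$

### D.4 Information in one episode

Reveal $c$ to the learner after the test. Given $c$ and the earlier history, the rest of the episode has a law that does not depend on $w$. Let instance $0$ be the reference instance in which every selected output is a fresh bit. In it, $c$ has the uniform law $U$.

Under instance $w$, condition on the history through the action at step $h_0$. There are three cases.

- If the action is *idle*, then $c\sim U$.
- Suppose $E$ holds and $v\ne w$. The masks are independent uniform bits, independent of the flag. Any proper subset of the bits $z_i\oplus z_{i+1}$ is jointly uniform, so again $c\sim U$.
- In the remaining case, the episode is costly or $v=w$. By (6), $c$ has law $(1-\varepsilon')U+\varepsilon'Q$ for some law $Q$ and some $\varepsilon'\le C_1\varepsilon\le1/2$.

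In the last case, bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}\big(U\,\|\,(1-\varepsilon')U+\varepsilon'Q\big)\le2^{m+1}\varepsilon'^2\sum_c(U(c)-Q(c))^2\le2^{m+1}C_1^2\varepsilon^2.$$

Let $N_{\rm c}$ count the costly episodes, and let $N_w$ count the episodes with guess $w$. By the chain rule, the laws of the whole interaction satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le2^{m+1}C_1^2\varepsilon^2\,\mathbb E_0[N_{\rm c}+N_w].\tag{8}$$

### D.5 Combining the bounds

Suppose a learner has regret at most $R$ for every $w$. If $R>\gamma p^m\varepsilon K/8$, then $R=\Omega(K^{2/3})$ and we are done. Otherwise (7) gives $\mathbb E_wN_w\ge3K/4$ and $\mathbb E_wN_{\rm c}\le2mR$.

Modify the learner so that, after $\lfloor8mR\rfloor$ costly episodes, it plays *idle* whenever $E$ fails. By Markov's inequality, this changes its run under $w$ with probability at most $1/4$. So the modified learner has $\mathbb E_wN_w\ge K/2$ for every $w$.

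There are $2^{m\ell}\ge K$ secrets, so for the modified learner some $w$ has $\mathbb E_0N_w\le1$. For this $w$,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_w)\ge\frac12-\frac1K\ge\frac14.$$
Pinsker's inequality and (8) now give
$$\frac18\le2^{m+1}C_1^2K^{-2/3}(8mR+1).$$
Thus $R\ge cK^{2/3}$ for all large $K$. ∎

## Appendix E. Proof of Theorem 1

The upper bounds follow from Theorem 3, inequality (1), and the trivial bound $\mathrm{Reg}(K)\le HK$.

For the lower bounds, choose values $\sigma_\pm$ and a set $\mathcal B$ with $\gamma=O(\mathcal B\mid\sigma_+)-O(\mathcal B\mid\sigma_-)>0$.

*Every sensor.* Take $n=1$ and $H=2$. Each of two actions leads to $\sigma_+$ with an unknown probability and to $\sigma_-$ otherwise. The reward is $\mathbf 1\{o_2\in\mathcal B\}$. Even with the state revealed, this is a two-armed Bernoulli bandit with gaps scaled by $\gamma$. Its minimax regret is $\Omega(\gamma\sqrt K)$ (Auer et al., 2002), so $\lambda(O)\ge1/2$.

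*Injective sensors that are not anchored.* By Theorem 4, a bound $Cd^CK^\lambda$ requires $2C/m+\lambda\ge2/3$ for every $m$. Hence $\lambda\ge2/3$.

*Sensors that are not injective.* A nonzero vector in the kernel of $O$ sums to zero. Its normalized positive and negative parts are distributions $\mu_+$ and $\mu_-$ with disjoint supports and the same law of readings.

We use the combination lock of Krishnamurthy et al. (2016). Take $n=1$, $s_1\in\operatorname{supp}\mu_+$, and a secret $w\in\{0,1\}^{H-2}$. For $h\le H-2$, draw $s_{h+1}$ from $\mu_+$ if $s_h\in\operatorname{supp}\mu_+$ and $a_h=w_h$, and from $\mu_-$ otherwise. Set $s_H=\sigma_+$ if $s_{H-1}\in\operatorname{supp}\mu_+$, and $s_H=\sigma_-$ otherwise. The only reward is $\mathbf 1\{o_H\in\mathcal B\}$.

Until the learner plays the entire sequence $w$, its observations have the same law as in the model where $s_H=\sigma_-$ always. For uniform $w$ and $K=2^{H-3}$, it never plays $w$ with probability at least $1/2$. The regret is thus at least $\gamma K/2$ for some $w$, while $d=O(\log K)$. Hence $\lambda(O)=1$. ∎

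## Appendix F. Omitted Proofs in Section 5

### F.1 Proof of Lemma 5.1

Primes refer to $\theta'$. Existence of left inverses implies $|\mathcal S_i|\le M$ and $\kappa_0\ge1$.

**Step 1: a coupling at each site.** Fix a site $c$ with readings $o=(o^1,o^2)$. Write $s$ for its hidden value under $\theta$ and $t$ for its hidden value under $\theta'$. Let $p$ and $p'$ be their laws under the probe.

Let $g_s$ be the decoders of the first channel of $\theta$. Let $g'_t$ be the decoders of the second channel of $\theta'$. Define
$$\alpha_{st}=\mathbb E_{\theta'}[g_s(o^1)\mid t],\qquad\beta_{st}=\mathbb E_\theta[g'_t(o^2)\mid s].$$

Let $\mathcal W$ be the set of indicators of the following events: a given triple whose block contains $c$ is drawn, and the other sites of that block produce given readings. The probe fixes the action inside the block. Therefore, given the hidden value at $c$, its two readings are independent of each other and of any $W\in\mathcal W$.

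Put $f_s(W)=\mathbb E_\theta[W\mid s]$ and $f'_t(W)=\mathbb E_{\theta'}[W\mid t]$, with value zero when the conditioning event is null. The sup-norm distance between these vectors defines a pseudometric $D\le1$ on the disjoint union of the two hidden alphabets.

The observable $g_s(o^1)g'_t(o^2)W$ has expectation $p_s\beta_{st}f_s(W)$ under $\theta$, and $p'_t\alpha_{st}f'_t(W)$ under $\theta'$. These differ by at most $\kappa_0^2\eta$. The same holds with $W$ replaced by $1$. Writing $a_{st}=p_s\beta_{st}$, we get
$$|a_{st}-p'_t\alpha_{st}|\le\kappa_0^2\eta,\qquad|a_{st}|\,D(s,t)\le2\kappa_0^2\eta.\tag{9}$$

Consider the signed measure
$$\chi(s,t,o)=a_{st}\,O^1(o^1\mid s)\,O'^2(o^2\mid t).$$
We claim that its $(s,o)$ marginal is within $\lesssim\eta$ in $\ell_1$ of the law of $(s,o)$ under $\theta$, and likewise for $(t,o)$ under $\theta'$. Write $\approx$ for equality up to an error $\lesssim\eta$. For each reading $z$, (9) and closeness give
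$$\sum_ta_{st}O'^2(z\mid t)\approx\mathbb E_{\theta'}[g_s(o^1)\mathbf 1\{o^2=z\}]\approx\mathbb E_\theta[g_s(o^1)\mathbf 1\{o^2=z\}]=p_sO^2(z\mid s),$$
$$\sum_sa_{st}O^1(z\mid s)=\mathbb E_\theta[g'_t(o^2)\mathbf 1\{o^1=z\}]\approx\mathbb E_{\theta'}[g'_t(o^2)\mathbf 1\{o^1=z\}]=p'_tO'^1(z\mid t).$$
This proves the claim.

Let $\varphi$ be $1$-Lipschitz for the pseudometric $D+\mathbf 1\{o\ne o'\}$. After a shift, we may assume $|\varphi|\le2$. The claim and (9) give
$$\mathbb E_\theta\varphi(s,o)-\mathbb E_{\theta'}\varphi(t,o)\lesssim\eta+\sum_{s,t}|a_{st}|D(s,t)\lesssim\eta.$$

By Kantorovich–Rubinstein duality, the supremum of the left side equals the least expected distance over all couplings of the two laws. Take an optimal coupling and discard the readings of $\theta'$. This leaves a probability law $\gamma_c(s,t,o)$ with four properties:

- $(s,o)$ has exactly its law under $\theta$;
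- $t$ has exactly the law $p'$;
- the law of $(t,o)$ is within $\lesssim\eta$ of its law under $\theta'$;
- $\mathbb E_{\gamma_c}D(s,t)\lesssim\eta$.

Let $\Lambda_c(t,o\mid s)$ and $\Lambda'_c(s,o\mid t)$ be its conditional laws. At a value of probability zero, choose any conditional law whose readings follow the channels of the corresponding model.

**Step 2: the couplings agree on each block.** Define two linear maps that send a reading $o$ at site $c$ to a signed measure on triples $(s,t,\tilde o)$:
$$T_c:\ o\mapsto g_s(o^1)\Lambda_c(t,\tilde o\mid s),\qquad T'_c:\ o\mapsto g'_t(o^2)\Lambda'_c(s,\tilde o\mid t).$$
Both have $\ell_1$ operator norm at most $\kappa_0M$.

Fix $\tau=(h,i,b)$ and a site $c$ in its block. Applying $T_c$ to coordinate $c$ of $\omega_\tau$ gives the array $\gamma_c(s,t,\tilde o)f_s(W)$, where $W$ ranges over the possible readings at the other sites. Applying $T'_c$ to $\omega'_\tau$ gives $\gamma_c(s,t,\tilde o)f'_t(W)$.

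These arrays differ by at most $M^{2k}\,\mathbb E_{\gamma_c}D\lesssim\eta$ in $\ell_1$. Since $\|\omega_\tau-\omega'_\tau\|_1\le\eta$, it follows that $\|(T_c-T'_c)\omega_\tau\|_1\lesssim\eta$.

Maps at different sites commute, and a block has at most $k+1$ sites. Replacing the maps one at a time therefore gives
$$\Big\|\Big(\bigotimes_cT_c\Big)\omega_\tau-\Big(\bigotimes_cT'_c\Big)\omega'_\tau\Big\|_1\lesssim\eta.\tag{10}$$
The decoders are unbiased. So the first measure in (10) draws the hidden block under $\theta$, on the event that $\tau$ is drawn, and then applies $\Lambda_c$ independently at each site. The second does the same with $\theta'$ and $\Lambda'_c$.

Now take a marginal. At the parent sites, keep the $s$-values $u$ and the $t$-values $u'$. At the child site, keep the $t$-value $y'$ and the readings $o$. The two measures become
$$\mu(u)\,\Lambda(u'\mid u)\,Q(y',o\mid u)\qquad\text{and}\qquad\mu'(u')\,\Lambda'(u\mid u')\,P'_{h,i}(y'\mid u',b)\,\Lambda'_{(h+1,i)}(o\mid y').$$
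Here $\mu$ and $\mu'$ are the sub-probability laws of the parents on the event that $\tau$ is drawn. The kernels $\Lambda(u'\mid u)$ and $\Lambda'(u\mid u')$ are products over the parent sites, and
$$Q(y',o\mid u)=\sum_yP_{h,i}(y\mid u,b)\,\Lambda_{(h+1,i)}(y',o\mid y).$$

Let $Q'(y',o\mid u')$ be the true law under $\theta'$ of the child's value and readings, given $(u',b)$. In the second measure, the marginal of $y'$ is at most $p'$. By the third property of $\gamma_c$, replacing its last two factors by $Q'$ changes it by $\lesssim\eta$.

Summing out $(y',o)$ also shows that $\mu(u)\Lambda(u'\mid u)$ and $\mu'(u')\Lambda'(u\mid u')$ are within $\lesssim\eta$ in $\ell_1$. The triangle inequality now yields
$$\sum_u\mu(u)\,e(h,i,u,b)\lesssim\eta,\qquad e(h,i,u,b):=\sum_{u'}\Lambda(u'\mid u)\,\mathrm{TV}\big(Q(\cdot\mid u),Q'(\cdot\mid u')\big).$$
There are at most $d$ triples, so $\mu(u)\ge\sum_{\pi\in\Pi}q^\pi(h,i,u,b)/(d|\Pi|)$. Summing over triples proves (4).

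**Step 3: an arbitrary policy.** Run $\pi$ in $\theta$, and at each site draw $(t,o)$ independently from $\Lambda_c(\cdot\mid s)$. This leaves the law of states, readings and actions unchanged. At the parent sites of a row $x$, the pair $(u,u')$ has probability $q^\pi(x)\Lambda(u'\mid u)$.

We couple the resulting $(t,o,a)$ trajectory with a run of $\pi$ in $\theta'$. At step $1$, the law $p'$ is a point mass at each site, so the $t$-values equal the initial state. The readings can be coupled except with probability $n\eta$.

At a later step, condition on the full past. The new pairs $(t,o)$ are independent across sites, with laws $Q(\cdot\mid u)$. If the two runs have agreed so far, $\theta'$ draws these pairs independently with laws $Q'(\cdot\mid u')$. Couple them maximally at each site, and then draw the $s$-values from their conditional law.

The probability of any disagreement is at most $n\eta$ plus the expected sum of these total variation distances along the run in $\theta$. Bound the distance for the action actually played by the sum over all $b$. The expected sum is then at most $\sum_xq^\pi(x)e(x)$, which proves (5). ∎

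### F.2 Proof of Theorem 5

Let $G_1=CG^C\ge1$ be the factor hidden in (4). Set
$$\xi=\frac{\epsilon}{4H},\qquad R=1+\lceil d\log_2(4d/\xi)\rceil,\qquad\eta=\frac{\xi}{4dG_1R}.$$
Run at most $R$ rounds. If $\Theta$ is ever empty or the rounds run out, return an arbitrary model.

The local statistics have $G^{O(1)}$ entries in total. By Hoeffding's inequality, $G^{O(1)}\eta^{-2}\log(2R/\delta)$ episodes per round make all estimates accurate with probability at least $1-\delta$. This gives the stated number of episodes. On this event the true model $\theta$ lies in $\Theta$ in every round, and every member of $\Theta$ is $\eta$-close to it.

Suppose a round adds $\pi$ to $\Pi$. One of the two models that $\pi$ separates, say $\theta'$, has $\mathrm{TV}_\pi(\theta,\theta')>\xi$. Since $n\eta\le\xi/2$, inequality (5) gives a row $x$ with $q^\pi(x)e(x)\ge\xi/(2d)$.

By (4), every earlier $\tilde\pi\in\Pi$ has $q^{\tilde\pi}(x)e(x)\le G_1R\eta=\xi/(4d)$. Hence
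$$q^\pi(x)\ge\max\Big\{\frac{\xi}{2d},\ 2\max_{\tilde\pi\in\Pi}q^{\tilde\pi}(x)\Big\}.$$
Probabilities are at most one, so a given row can play this role at most $\log_2(4d/\xi)$ times. The algorithm therefore returns from step 3 within $R$ rounds.

Its output $\hat\theta$ satisfies $\mathrm{TV}_\pi(\theta,\hat\theta)\le2\xi$ for every $\pi$. For every reward function, all policy values are then accurate within $2H\xi=\epsilon/2$. An optimal policy of $\hat\theta$ is thus $\epsilon$-optimal.

With $\epsilon=K^{-1/3}$ and $\delta=1/K$, exploration costs $\tilde O(G^{O(1)}K^{2/3})$ regret, and the remaining episodes cost at most $K^{2/3}+H$.

Finally, consider two independent readings of a bit, each flipped with probability $1/4$. Together they form an injective sensor with no anchors. Theorem 4 applies to this sensor even when it is known, and $G=O(d)$ on its instances. Letting $m$ grow rules out every exponent below $2/3$. ∎
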